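# Rectified Estimators with Optimal Gaussian Tails, with Application to Prediction-Powered Inference

Claude

*Autonomous unpublished manuscript*

**Abstract.** Prediction-powered inference (PPI) adds to a labeled-data estimator a "rectifier" computed with unlabeled covariates. Zou, Witten and Williamson (2026) showed that rectifying any regular asymptotically linear estimator yields an asymptotically normal one, and they identified the rectifier of smallest variance. Their conclusion concerns fixed confidence levels. At small error probabilities, a rectifier that lowers the variance can turn exponential tails into polynomial ones. Under the same assumptions, we construct an estimator that equals theirs with probability tending to one and whose error exceeds $\epsilon_n$ with probability $\exp\{-(1+o(1))n\epsilon_n^2/(2\sigma^2)\}$, where $\sigma^2$ is their asymptotic variance. One estimator achieves this at all scales $\epsilon_n\gg n^{-1/2}$ up to any prescribed sequence tending to zero. No moment beyond the second is needed, and no convergence rate for the remainder or for any fitted component. With the best rectifier, the exponent is locally minimax among all estimators, and the restriction on scales cannot be removed. We extend the tail guarantee to covariate distribution shift and apply our results to binary classifier metrics.

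## 1 Introduction

Suppose that $(X_1,Y_1),\ldots,(X_n,Y_n)$ are independent draws from $P$, and that $X_{n+1},\ldots,X_{n+N}$ are further independent draws from its marginal $P_X$. We wish to estimate a real parameter $\theta_0=\theta(P)$ when the probability of a large error must be very small. Two examples follow.

**Example 1:** A biobank measures a costly phenotype ($Y$) on some participants and inexpensive covariates ($X$) on all of them. Millions of associations are screened, so each is tested at a level near $10^{-8}$.

**Example 2:** An auditor must certify the mean squared error of a deployed model with very high confidence. Inputs ($X$) are plentiful, verified outcomes ($Y$) are scarce, and the squared errors have heavy tails.

*Prediction-powered inference* (PPI) corrects a labeled-data estimator by a rectifier that compares the labeled covariates with the unlabeled ones (Angelopoulos et al., 2023a,b). It is closely related to the augmented estimators of Robins et al. (1994). Zou, Witten and Williamson (2026), henceforth ZWW, prove in their Theorem 2.1 that every regular asymptotically linear estimator (ALE) can be rectified without increasing its asymptotic variance. They also find the smallest variance that a rectifier can give. Xu et al. (2025) derive the semiparametric efficiency bound for this setting. Conditions for attaining it are given there and by Ji et al. (2025), van der Laan and van der Laan (2026), and Lee and Kim (2026).

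Two gaps remain.

1. *The guarantees for general estimators are statements about limit laws.* They do not control error probabilities that decrease with $n$, or even the mean squared error. The finite-sample results that we know of rely on bounded data (Angelopoulos et al., 2023a) or concern the variance of a mean (Mani et al., 2025).
2. *Known routes to Gaussian tails do not cover a general rectified estimator.* A median of block estimates inflates the variance. Constructions with the sharp constant are specific to means or require a rate of normal approximation; see Section 2.3.

Our contributions are the following.

- We strengthen Theorem 2.1 of ZWW, under its own hypotheses, from convergence in distribution to exact Gaussian tail exponents (Theorem 2.2). The estimator uses the rectified estimator as a black box and does not depend on the confidence level. To our knowledge, the result is new even for a supervised mean.
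- We show that the variance which ZWW prove optimal among rectifiers determines the optimal tail exponent among *all* estimators (Theorem 3.1). We also show that our range of confidence levels cannot be enlarged in general (Proposition 3.2).
- We obtain confidence intervals at vanishing levels, the same tail guarantee under covariate distribution shift, and an exact law of the iterated logarithm.

Section 2 presents the estimator and the main theorem, and Section 3 establishes optimality. Section 4 treats covariate distribution shift and sequential sampling. Section 5 treats classifier metrics, and Section 6 concludes. Proofs are in the Appendix.

## 2 A rectified estimator with Gaussian tails

### 2.1 The rectified ALE and its tails

Write $\rho=n/(n+N)$, and assume throughout that $\rho\to\rho_0\in[0,1]$. In the notation of ZWW, $n/N\to\lambda$ and $1-\rho_0=1/(1+\lambda)$.

Let $\hat\theta_n$ be an ALE of $\theta_0$ with influence function $\phi(x,y)$. Let $\hat\delta$ be an ALE of a functional of $P_X$, with influence function $\psi(x)$. Influence functions have mean zero and finite variance. Let $\hat\omega$ be a weight that converges in probability to $\omega$ whenever $n\to\infty$ and $n/N\to\lambda$. ZWW study
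$$
T_{n,N}=\hat\theta_n+\hat\omega\,(\hat\delta_{n+N}-\hat\delta_n).\tag{1}
$$
Their Theorem 2.1 states that $\sqrt n(T_{n,N}-\theta_0)\xrightarrow{d}\mathrm N(0,\sigma^2)$, where
$$
\sigma^2=\mathbb E[\phi^2]-\frac{2\omega}{1+\lambda}\mathbb E[\phi\psi]+\frac{\omega^2}{1+\lambda}\mathbb E[\psi^2].\tag{2}
$$
It also states that $\omega^*=\mathbb E[\phi\psi]/\mathbb E[\psi^2]$ gives $\sigma^2\le\mathbb E[\phi^2]$, and that the minimum of (2) over $\omega$ and $\psi$ is
$$
\sigma_*^2=\mathbb E[(\phi-\psi^*)^2]+\rho_0\,\mathbb E[(\psi^*)^2],\qquad \psi^*(X)=\mathbb E[\phi(X,Y)\mid X].\tag{3}
$$

We will use only the following property of (1).

**Assumption 2.1 (Asymptotic linearity).** For each pair of sample sizes, $T_{m,M}$ is a real-valued statistic of $m$ labeled and $M$ unlabeled observations. There are square-integrable, mean-zero functions $u$ and $v$ such that
$$
T_{m,M}-\theta_0=\frac1m\sum_{i=1}^m u(X_i,Y_i)+\frac1{m+M}\sum_{i=1}^{m+M}v(X_i)+o_p(m^{-1/2})
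$$
whenever $m\to\infty$ and $m/(m+M)\to\rho_0$.

The asymptotic variance of such a statistic is
$$
\sigma^2=(1-\rho_0)\,\mathbb E[u^2]+\rho_0\,\mathbb E[(u+v)^2].\tag{4}
$$
Since the rectifier in (1) is $O_p(n^{-1/2})$, the estimator (1) satisfies Assumption 2.1 with $u=\phi-\omega\psi$ and $v=\omega\psi$. In that case (4) equals (2).

A smaller asymptotic variance need not make large errors less likely.

**Proposition 2.1 (A rectifier can destroy exponential tails).** *Let $\lambda<\infty$. There is a mean estimation problem in which (1), with $\hat\omega=\omega^*$, has smaller asymptotic variance than $\hat\theta_n$, and yet, for some $c>0$, all large $n$ and all $\epsilon\in(0,1]$,*
$$
\Pr(|\hat\theta_n-\theta_0|>\epsilon)\le 2e^{-n\epsilon^2/2},\qquad \Pr(|T_{n,N}-\theta_0|>\epsilon)\ge cn^{-3}.
$$

Thus (1) must be modified if its variance is to govern its tails.

### 2.2 Clipping along a binary tree

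Group the data into $n$ independent *units*. Unit $i$ consists of $(X_i,Y_i)$ and of the $X_{n+l}$ with $(i-1)N/n<l\le iN/n$. For a set $I$ of units, let $T(I)$ be the statistic computed from the data in $I$ alone. Everything that is fitted, including $\hat\omega$, is refitted on $I$.

Choose a number $b$ with $16\le b\le n$. Put $m_j=n2^{-j}$, and let $J\ge1$ be the largest integer with $m_J\ge b^{1/4}$. For $0\le j\le J$, the *blocks* and the *tolerance* at depth $j$ are
$$
I_{j,k}=\{i:(k-1)m_j<i\le km_j\}\quad(1\le k\le 2^j),\qquad \tau_j=\max\{m_j^{1/2},(bm_j)^{1/4}\}.
$$
A block $I$ of depth $j<J$ is the disjoint union of two blocks $I'$ and $I''$ of depth $j+1$.

Let $\operatorname{clip}_\tau$ denote projection onto $[-\tau,\tau]$. Set $Z(I)=0$ at depth $J$. For a block of depth $j<J$, define
$$
Z(I)=Z(I')+Z(I'')+\operatorname{clip}_{\tau_j}\big\{|I|\,T(I)-Z(I')-Z(I'')\big\}.\tag{5}
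$$
The *tree estimator* is
$$
\tilde\theta=Z(I_{0,1})/n .
$$
Each observation enters at most $\log_2n$ evaluations of $T$. The recursion uses neither an influence function nor a variance estimate.

**Theorem 2.2 (Gaussian tails for a rectified estimator).** *Suppose that Assumption 2.1 holds and that $b=b_n\to\infty$, however slowly. Let $\sigma^2$ be given by (4). The following hold.*

*(i) $\Pr(\tilde\theta=T_{n,N})\to1$ and $\sqrt n(\tilde\theta-\theta_0)\xrightarrow{d}G\sim\mathrm N(0,\sigma^2)$. Moreover, $\mathbb E\,\ell(\sqrt n(\tilde\theta-\theta_0))\to\mathbb E\,\ell(G)$ for every continuous $\ell$ of at most exponential growth. In particular, $n\,\mathbb E(\tilde\theta-\theta_0)^2\to\sigma^2$.*

*(ii) For every $\eta>0$ and all sufficiently large $n$,*
$$
\Pr\Big(|\tilde\theta-\theta_0|>(\sigma+\eta)\sqrt{2t/n}\Big)\le 3e^{-t}\qquad\text{for all }0\le t\le n/b .
$$

*(iii) If $\sigma>0$, $\sqrt n\,\epsilon_n\to\infty$ and $\epsilon_n=O(b^{-1/2})$, then*
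$$
\frac1{n\epsilon_n^2}\log\Pr(|\tilde\theta-\theta_0|>\epsilon_n)\to-\frac1{2\sigma^2}.
$$

*In particular, (i)–(iii) hold for the rectified estimator (1), with variance (2), under the hypotheses of Theorem 2.1 of ZWW.*

We prove Theorem 2.2 in Appendices A.1 and A.2. Part (i) contains the limit theorem of ZWW. Parts (ii) and (iii) show that a gain in variance becomes the same gain in the exponent. For instance, a rectifier that halves the variance squares the error probability, up to a factor $1+o(1)$ in the exponent.

The construction exploits the near-additivity of an ALE: $|I|T(I)$ agrees with the sum over the two halves of $I$ up to $o_p(|I|^{1/2})$. A tolerance of order $|I|^{1/2}$ therefore lets an accurate evaluation repair the errors below it, while limiting the harm done by an inaccurate one. At confidence $1-e^{-t}$, only depths with far fewer than $t$ blocks are unreliable. Their total tolerance is $o(\sqrt{nt})$, so they do not affect the leading constant.

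The variance can be estimated with matching reliability.

**Corollary 2.3 (Confidence intervals at vanishing levels).** *In the setting of Theorem 2.2, suppose that $\hat\sigma_{m,M}\xrightarrow{p}\sigma>0$ along the sequences in Assumption 2.1. Let $j$ be the largest depth with $m_j\ge b$, and let $\tilde\sigma$ be a median of $\hat\sigma(I_{j,1}),\ldots,\hat\sigma(I_{j,2^j})$. Then, with $z_{1-\alpha/2}$ the standard normal quantile,*
$$
\Pr\big(|\tilde\theta-\theta_0|>z_{1-\alpha/2}\,\tilde\sigma/\sqrt n\big)=\alpha^{1+o(1)}\qquad\text{uniformly for }e^{-n/b}\le\alpha\le1/2 .
$$

### 2.3 Connections to robust estimation

The closest earlier results concern a supervised mean with finite variance.

- Catoni (2012) attains the radius $(1+o(1))\sigma\sqrt{2t/n}$ with known variance, and Lee and Valiant (2022) do so with unknown variance. Their estimators take $t$ as an input.
- Devroye et al. (2016) study estimators that serve many values of $t$ at once. Under bounded kurtosis they attain the sharp constant for $t=o(n^{2/3})$, and they ask for which families and ranges this is possible. Minsker (2023) and Oliveira et al. (2025) obtain sharp constants on restricted ranges of $t$ with more than two moments.

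For other targets, taking a median of block estimates goes back to Nemirovsky and Yudin (1983), but it loses a constant factor. Minsker (2019) merges block estimates more efficiently, with bounds that involve their rate of normal approximation. Gao and Zhao (2011) transfer moderate deviations through Hadamard differentiable maps, which requires the input statistic to have such tails already.

Theorem 2.2 covers every ALE, with two moments, and with one estimator for all $t$ up to any prescribed $o(n)$. Like the theorem of ZWW, it is asymptotic at each fixed $P$, whereas the bound of Lee and Valiant is uniform in $P$. Devroye et al. (2016) show that a guarantee for many levels at once cannot be uniform over all laws with finite variance.

Several ingredients of (5) have precedents. Devroye et al. (2016) combine estimates across confidence levels by a form of Lepski's method. The difference between a statistic and the average of its half-sample versions is the building block of Blanchet and Glynn (2015). Our errors obey a recursion resembling the map $(a,a')\mapsto(a+a'-1)_+$ of Derrida and Retaux (2014). Here, however, a block may fail in a way that depends arbitrarily on the errors below it.

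## 3 Optimality

### 3.1 The exponent

For bounded $g(x)$ and $h(x,y)$ with $\mathbb E[g]=0$ and $\mathbb E[h\mid X]=0$, define
$$
dQ_{s_1,s_2}=(1+s_1g)(1+s_2h)\,dP .
$$

**Assumption 3.1 (Locally unrestricted model).** For all such $g$ and $h$, the law $Q_{s_1,s_2}$ belongs to the model when $s_1$ and $s_2$ are small, and
$$
\theta(Q_{s_1,s_2})=\theta_0+s_1\mathbb E[\phi g]+s_2\mathbb E[\phi h]+o(|s_1|+|s_2|).
$$

This is pathwise differentiability with gradient $\phi$. Given $\epsilon_n$, let $Q_n^\pm=Q_{\pm\rho\epsilon_n,\pm\epsilon_n}$. For an estimator $\check\theta$ based on all $n+N$ observations, put
$$
p_n(\check\theta;g,h)=\max_\pm\ \Pr\nolimits_{Q_n^\pm}\big(|\check\theta-\theta(Q_n^\pm)|>\epsilon_n\big).
$$

**Theorem 3.1 (The optimal exponent).** *Suppose that Assumption 3.1 holds, $\sigma_*>0$, $\epsilon_n\to0$ and $\sqrt n\,\epsilon_n\to\infty$.*

*(i) Every estimator $\check\theta$ satisfies*
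$$
\sup_{g,h}\ \liminf_{n\to\infty}\frac{\log p_n(\check\theta;g,h)}{n\epsilon_n^2}\ge-\frac1{2\sigma_*^2}.
$$

*(ii) Let $T$ satisfy Assumption 2.1 with $u=\phi-\psi^*$ and $v=\psi^*$. If $b\to\infty$ and $\epsilon_n=O(b^{-1/2})$, then, for all $g$ and $h$,*
$$
\frac{\log p_n(\tilde\theta;g,h)}{n\epsilon_n^2}\to-\frac1{2\sigma_*^2}.
$$

*(iii) The condition on $T$ in (ii) holds for (1) when $\omega\psi=\psi^*$. It also holds for*
$$
T_{n,N}=\hat\theta_n+\frac1{n+N-n_0}\sum_{i=n_0+1}^{n+N}\hat\psi(X_i)-\frac1{n-n_0}\sum_{i=n_0+1}^{n}\hat\psi(X_i),\tag{6}
$$
*where $\hat\psi$ is fitted on the first $n_0=\lfloor\sqrt n\rfloor$ labeled observations and $\|\hat\psi-\psi^*\|_{L^2(P_X)}\xrightarrow{p}0$.*

Part (i) adapts a classical change-of-measure argument to two samples (Bahadur, 1960; Kallenberg, 1983; Ermakov, 2004). Part (iii) is standard sample splitting. The new assertion is (ii): the bound is attained even when the probability that $\hat\theta_n$ or $\hat\psi$ fails badly decays arbitrarily slowly.

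With $N=0$, part (i) shows that no estimator using only labeled data has a local minimax exponent above $1/(2\mathbb E[\phi^2])$. By Theorem 2.2, any optimally weighted rectifier with $\mathbb E[\phi\psi]\ne0$ gives a strictly larger exponent when $\lambda<\infty$.

### 3.2 The range of scales

Theorem 2.2 allows the largest scale $b^{-1/2}$ to vanish as slowly as we wish, but it must be chosen in advance. No method avoids this restriction.

**Proposition 3.2 (No estimator covers all vanishing scales).** *There is a law $P$ with $0<\operatorname{Var}(Y)<\infty$ that has the following property. Let $\check\theta$ be any estimator of $\mathbb E[Y]$ that is consistent whenever $\operatorname{Var}(Y)<\infty$. Then, for some $\epsilon_n\to0$ with $\sqrt n\,\epsilon_n\to\infty$,*
$$
\frac1{n\epsilon_n^2}\log\Pr\nolimits_P(|\check\theta-\theta_0|>\epsilon_n)\to0 .
$$

## 4 Covariate distribution shift and sequential sampling

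Under covariate distribution shift, the data are i.i.d. records $(X_i,C_i,C_iY_i)$, where $C_i$ indicates that $Y_i$ is observed. In this section, $n$ denotes the number of records. Treating each record as a unit places us in Section 2 with $N=0$ and $v=0$.

ZWW give rectified estimators for the full, unlabeled and labeled populations when the labeling probability is known (their Theorems 3.1–3.3). They also treat the full population when that probability is estimated (their Theorem 4.1). Each of these estimators is an ALE plus a consistently weighted difference of two ALEs with a common limit, so it is itself an ALE. We set it to zero on any sample where it is undefined. The next result is then a special case of Theorem 2.2.

**Corollary 4.1 (Gaussian tails under covariate distribution shift).** *Under the hypotheses of any of Theorems 3.1, 3.2, 3.3 and 4.1 of ZWW, the tree version of the corresponding estimator satisfies Theorem 2.2(i)–(iii), with the same asymptotic variance as the original.*

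The same conclusion holds for any other ALE of the records. One example is the cross-fitted estimator of Chernozhukov et al. (2018), whose conditions on the nuisance estimators need only hold with probability tending to one.

When records arrive sequentially, the construction gives an almost sure guarantee. For $k\ge16$ and $2^{k-1}<n\le2^k$, consider the tree for sample size $2^k$ with $b=k$. Define
$$
\tilde\theta^{\,\mathrm{seq}}_n=\frac1n\sum_I Z(I),
$$
where the sum runs over the maximal blocks contained in $\{1,\ldots,n\}$. This uses only the first $n$ records.

**Proposition 4.2 (Law of the iterated logarithm).** *If $T$ is an ALE of the records with asymptotic variance $\sigma^2$, then, almost surely,*
$$
\limsup_{n\to\infty}\sqrt{\frac n{2\log\log n}}\;|\tilde\theta^{\,\mathrm{seq}}_n-\theta_0|=\sigma .
$$

The estimator $T$ itself need not converge almost surely.

## 5 Application to binary classifier metrics

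Let $Y\in\{0,1\}$ with $p_1=\Pr(Y=1)\in(0,1)$, and let the score $R$ be a coordinate of $X\in\mathbb R^d$. Write $F_y$ for the distribution function of $R$ given $Y=y$, and put $p(x)=\Pr(Y=1\mid X=x)$.

We consider the true and false positive rates (TPR and FPR) at a threshold $c$, and the area under the curve (AUC). Their empirical estimators have influence functions
$$
\phi(x,y)=\frac{y\,a_1(r)}{p_1}+\frac{(1-y)\,a_0(r)}{1-p_1},
$$
with $a_1$ and $a_0$ as follows.

| Metric | $\theta_0$ | $a_1(r)$ | $a_0(r)$ |
|---|---|---|---|
| TPR | $1-F_1(c)$ | $1\{r>c\}-\theta_0$ | $0$ |
| FPR | $1-F_0(c)$ | $0$ | $1\{r>c\}-\theta_0$ |
| AUC | $\int(1-F_1)\,dF_0$ | $F_0(r-)-\theta_0$ | $1-F_1(r)-\theta_0$ |

ZWW rectify these estimators with a pre-trained prediction model, and Theorem 2.2 applies to their estimators directly.

To reach the optimal exponent, note that $\psi^*(x)=\phi(x,p(x))$. Let $\hat\phi$ be the empirical version of $\phi$. Let $\hat p$ be the moving-window regression estimator, with a bandwidth $\beta$ satisfying $\beta\to0$ and $n_0\beta^d\to\infty$. It converges to $p$ in mean square for every $P$ (Devroye and Wagner, 1980).

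**Corollary 5.1 (Optimal exponents for TPR, FPR and AUC).** *For each of the three metrics, let $T$ be (6) with $\hat\psi(x)=\hat\phi(x,\hat p(x))$. For every $P$ with $0<p_1<1$ and $\sigma_*>0$, the tree estimator satisfies Theorem 2.2 with $\sigma=\sigma_*$ and attains the bound of Theorem 3.1.*

## 6 Discussion

Asymptotic linearity controls a remainder only in probability. We have shown that it nevertheless suffices for exact Gaussian tail exponents, after a modification that leaves the estimator unchanged with probability tending to one. The variance comparisons of ZWW thereby become comparisons of very small error probabilities, and their optimal variance determines the optimal exponent.

Our results have limits. The tail probabilities are sharp on the logarithmic scale only. The sample size at which the guarantees begin depends on $P$ and on $T$, and the constants in our proof are far from practical. The recursion (5) is not equivariant under changes of location and scale, which will matter in small samples. We report no numerical experiments, and a data-driven choice of the tolerances remains to be studied.

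## Appendix A: Proofs of main results

We use two classical facts. Let $D$ be a sum of independent mean-zero variables, each bounded in absolute value by $C$, and let $V=\operatorname{Var}(D)$.

- **Bernstein's inequality.** For $t\ge0$, $\Pr(|D|>\sqrt{2Vt}+Ct)\le2e^{-t}$.
- **Kolmogorov's exponential bounds** (Stout, 1974, Theorem 5.2.2). Along any sequence of such sums with $z\to\infty$ and $zC/\sqrt V\to0$, we have $z^{-2}\log\Pr(|D|>z\sqrt V)\to-1/2$.

### A.1 A finite-sample lemma

The following lemma assumes only that the units are independent.

**Lemma A.1.** *For every $\eta\in(0,1]$ and $K\ge2$, there is $\kappa=\kappa(\eta,K)>0$ with the following property. Let $L(I)=\sum_{i\in I}L_i$, where $L_i$ is a function of unit $i$. Suppose that*

*(a) $|L(I)|\le\kappa\tau_J$ almost surely for every block of depth $J$, and*

*(b) $\Pr\big(\big||I|T(I)-L(I)\big|>\kappa\tau_j\big)\le\kappa$ for every block of depth $j<J$.*

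*Then $\Delta=|n\tilde\theta-L(I_{0,1})|$ satisfies*
$$
\Pr(\Delta>\eta\sqrt{nt})\le e^{-Kt}\qquad(1\le t\le n/b).\tag{7}
$$
*Furthermore, $\mathbb E\,e^{K\Delta/\sqrt n}\le e$ and $\Pr(\tilde\theta\ne T_{n,N})\le\eta$.*

*Proof.* Put $\gamma=\eta/4$. Fix $\Lambda\ge K$ so large that
$$
\Lambda\gamma^2/2\ge K+1\qquad\text{and}\qquad 1/\Lambda+e^{2-\Lambda/2}\le\eta .
$$
Write $x(s)=(s/\Lambda)^8$. Fix $s_0\ge\Lambda$ such that $x(s)\ge2s$ for all $s\ge s_0$, and put $C_0=\exp\{s_0+x(2s_0)/4\}$. Since $2/e<1$, we can choose $\kappa\in(0,1/\Lambda]$ with
$$
2e^{2\kappa s_0-1}+C_0\sqrt\kappa\le1 .\tag{8}
$$

*Step 1: a recursion for the errors.* Let $\Delta(I)=|Z(I)-L(I)|$. For a block $I$ of depth $j<J$, put
$$
W=Z(I')+Z(I''),\qquad S=|I|T(I),\qquad A=\{\Delta(I')+\Delta(I'')\}/\tau_j .
$$
Call $I$ *good* if $|S-L(I)|\le\kappa\tau_j$. Since $L$ is additive, $|W-L(I)|\le A\tau_j$. By (5), $|Z(I)-W|\le\tau_j$ and $|Z(I)-S|=(|W-S|-\tau_j)_+$. Hence
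$$
\frac{\Delta(I)}{\tau_j}\le A+1\ \text{ always},\qquad \frac{\Delta(I)}{\tau_j}\le(A-1)_++2\kappa\ \text{ if $I$ is good}.\tag{9}
$$

*Step 2: exponential moments at every depth.* We claim that every block of depth $j$ satisfies
$$
\mathbb E\exp\{s\Delta(I)/\tau_j\}\le e^{x(s)}\qquad\text{for all }s\ge\Lambda.\tag{10}
$$
At depth $J$ this follows from (a), because $s\kappa\le s/\Lambda\le x(s)$.

Suppose that (10) holds at depth $j+1$. By monotonicity, its left side at that depth is at most $e^{\max\{1,x(s)\}}$ for all $s\ge0$. The variables $\Delta(I')$ and $\Delta(I'')$ depend on disjoint sets of units, so they are independent. Also, $\tau_{j+1}\le2^{-1/4}\tau_j$ and $x(2^{-1/4}s)=x(s)/4$. Therefore
$$
\mathbb E\,e^{sA}\le e^{\max\{2,\,x(s)/2\}}\qquad(s\ge0).\tag{11}
$$

If $s\ge s_0$, then $x(s)/2\ge s\ge2$. The first bound in (9) then gives
$$
\mathbb E\,e^{s\Delta(I)/\tau_j}\le e^{s+x(s)/2}\le e^{x(s)}.
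$$

Now let $\Lambda\le s\le s_0$. Then $s\ge2$ and $x(s)\ge1$, so the exponent in (11) is at most $x(s)+1$. The second bound in (9) gives
$$
\mathbb E\big[e^{s\Delta(I)/\tau_j};\,I\text{ good}\big]\le e^{2\kappa s_0}\big(1+e^{-s}\,\mathbb E\,e^{sA}\big)\le e^{2\kappa s_0}\big(1+e^{x(s)-1}\big)\le2e^{2\kappa s_0-1}e^{x(s)} .
$$
By the Cauchy–Schwarz inequality, (b), the first bound in (9), and (11),
$$
\mathbb E\big[e^{s\Delta(I)/\tau_j};\,I\text{ not good}\big]\le\sqrt\kappa\,e^{s_0}\big(\mathbb E\,e^{2s_0A}\big)^{1/2}\le C_0\sqrt\kappa .
$$
This bound allows any dependence between $A$ and the event that $I$ is good. Adding the last two displays and using (8) proves (10).

*Step 3: the root.* Since $\tau_0=\sqrt n$ and $\Lambda\ge K$, taking $s=\Lambda$ in (10) gives $\mathbb E\,e^{K\Delta/\sqrt n}\le e$.

If the root is good and $A\le1/2$, then $|W-S|\le\tau_0$, and so $\tilde\theta=T_{n,N}$. By (b), and by (11) with $s=\Lambda$, this event fails with probability at most $\kappa+e^{2-\Lambda/2}\le\eta$.

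*Step 4: the tail bound.* Fix $t\in[1,n/b]$, and let $j=\max\{0,\lfloor\log_2(\gamma^2t)\rfloor\}$. Then $\gamma^2t/2\le2^j\le t$. In particular $m_j\ge b$, so $j\le J$ and $\tau_i=\sqrt{n2^{-i}}$ for $i\le j$. Iterating the first bound in (9) gives
$$
\Delta\le\sum_{k=1}^{2^j}\Delta(I_{j,k})+\sum_{i<j}2^i\tau_i,\qquad \sum_{i<j}2^i\tau_i=\sqrt n\,\frac{2^{j/2}-1}{\sqrt2-1}\le3\gamma\sqrt{nt}.
$$
The last inequality is trivial when $j=0$, and otherwise follows from $2^j\le\gamma^2t$.

The variables $\Delta(I_{j,k})$, $1\le k\le2^j$, are independent. Markov's inequality and (10) with $s=\Lambda$ give
$$
\Pr\Big(\sum_k\Delta(I_{j,k})>\gamma\sqrt{nt}\Big)\le\exp\big\{2^j-\Lambda\gamma\sqrt{t2^j}\big\}\le\exp\{t-\Lambda\gamma^2t/2\}\le e^{-Kt}.
$$
Since $4\gamma=\eta$, this proves (7). $\square$

### A.2 Proof of Theorem 2.2

We apply Lemma A.1 to a bounded approximation of the influence functions.

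**Lemma A.2.** *Assume the conditions of Theorem 2.2. Fix $\kappa>0$ and $\zeta>0$ with $\zeta^2\le\kappa^3/128$. Let $\bar u(x,y)$ and $\bar v(x)$ be bounded and mean zero, with $\|u-\bar u\|_2\le\zeta$ and $\|v-\bar v\|_2\le\zeta$. Define*
$$
L(I)=|I|\theta_0+\sum_{\text{labeled}}\bar u(X_i,Y_i)+\rho\sum_{\text{all}}\bar v(X_i),
$$
*where the sums run over the observations in $I$. Then (a) and (b) hold for all large $n$.*

*Proof.* Let a block of depth $j$ contain $m$ labeled and $M$ unlabeled observations. Then $m_j/2\le m\le2m_j$ and $|M-mN/n|<1$. It follows that $|\rho(m+M)-m|\le1$, and hence
$$
\rho(m+M)\le2m,\qquad\Big|\frac m{m+M}-\rho\Big|\le\frac1{m+M}.\tag{12}
$$

At depth $J$ we have $m\le4b^{1/4}$. Thus $|L(I)|\le4b^{1/4}(|\theta_0|+\|\bar u\|_\infty+2\|\bar v\|_\infty)$. Since $\tau_J\ge b^{5/16}$ and $b\to\infty$, (a) holds eventually.

Let $r(I)$ be the remainder in Assumption 2.1 for the block $I$. Then
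$$
mT(I)-L(I)=m\,r(I)+\sum_{\text{labeled}}(u-\bar u)+\rho\sum_{\text{all}}(v-\bar v)+\Big(\frac m{m+M}-\rho\Big)\sum_{\text{all}}v .
$$
By (12) and $m\le2\tau_j^2$, the sum of the last three terms has $L^2$ norm at most
$$
\zeta\sqrt m+\zeta\sqrt{2m}+\|v\|_2\le4\zeta\tau_j
$$
for all blocks once $n$ is large. By Chebyshev's inequality, its absolute value exceeds $\kappa\tau_j/2$ with probability at most $64\zeta^2/\kappa^2\le\kappa/2$.

Finally, for each $n$ choose a block that maximizes $\Pr(m|r(I)|>\kappa\tau_j/2)$. Along this sequence $m\ge b^{1/4}/2\to\infty$, and $m/(m+M)\to\rho_0$ by (12). Assumption 2.1 shows that the maximum tends to zero. This proves (b). $\square$

Suitable $\bar u$ and $\bar v$ exist by truncation and centering. Thus, for any $\eta$ and $K$, and any sufficiently small $\zeta$, the conclusions of Lemma A.1 hold for all large $n$ with
$$
\Delta=|n(\tilde\theta-\theta_0)-D|,\qquad D=\sum_{i=1}^n(\bar u+\rho\bar v)(X_i,Y_i)+\rho\sum_{i=n+1}^{n+N}\bar v(X_i).
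$$
The summands of $D$ are independent, have mean zero, and are bounded by a constant $C$ that does not depend on $n$. Moreover, $\operatorname{Var}(D)/n\to\bar\sigma^2$, where $\bar\sigma^2$ is (4) evaluated at $(\bar u,\bar v)$. The square root of (4) is a seminorm in $(u,v)$, so $|\bar\sigma-\sigma|\le2\zeta$.

*Proof of (i).* Since $\eta$ is arbitrary in Lemma A.1, $\Pr(\tilde\theta\ne T_{n,N})\to0$. Asymptotic normality then follows from Assumption 2.1 and the central limit theorem.

Fix $c\ge1$ and take $K=2c$. Because $N\rho^2\le n$, Hoeffding's lemma shows that $\mathbb E\,e^{2c|D|/\sqrt n}$ is bounded in $n$. By the Cauchy–Schwarz inequality and Lemma A.1,
$$
\limsup_n\mathbb E\,e^{c\sqrt n|\tilde\theta-\theta_0|}<\infty .
$$
As $c$ is arbitrary, the convergence of expectations follows by uniform integrability.

*Proof of (ii).* We may assume that $\eta\le1$. The claim is trivial for $t<1$, so let $1\le t\le n/b$. Apply Lemma A.1 with $\eta/2$ and $K=2$, and take $\zeta\le\eta/8$. By Bernstein's inequality and (7), with probability at least $1-3e^{-t}$,
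$$
n|\tilde\theta-\theta_0|\le\sqrt{2t\operatorname{Var}(D)}+Ct+\tfrac\eta2\sqrt{nt}.
$$
Now $Ct\le Cb^{-1/2}\sqrt{nt}$ and $\bar\sigma\le\sigma+\eta/4$. Hence the right side is at most $(\sigma+\eta)\sqrt{2nt}$ for all $n$ beyond a threshold that does not depend on $t$.

*Proof of (iii).* Put $w_n=n\epsilon_n^2$ and $t=\min\{w_n,n/b\}$. Since $\epsilon_n=O(b^{-1/2})$, we have $t\ge c_0w_n\to\infty$ for some $c_0>0$. Also, $\sqrt{nt}\le n\epsilon_n$.

Fix $\eta\in(0,1)$, choose $K$ with $Kc_0\ge9/\sigma^2$, and take $\zeta\le\sigma/4$. By (7),
$$
\Pr(\Delta>\eta n\epsilon_n)\le e^{-9w_n/\sigma^2}\tag{13}
$$
for large $n$. Consequently,
$$
\Pr\{|D|>(1+\eta)n\epsilon_n\}-e^{-9w_n/\sigma^2}\le\Pr(|\tilde\theta-\theta_0|>\epsilon_n)\le\Pr\{|D|>(1-\eta)n\epsilon_n\}+e^{-9w_n/\sigma^2}.\tag{14}
$$
Since $\epsilon_n\to0$ and $w_n\to\infty$, Kolmogorov's bounds give
$$
w_n^{-1}\log\Pr\{|D|>(1\pm\eta)n\epsilon_n\}\to-\frac{(1\pm\eta)^2}{2\bar\sigma^2}.
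$$
Both limits are at least $-8/\sigma^2$, because $\bar\sigma\ge\sigma/2$. The terms $e^{-9w_n/\sigma^2}$ in (14) are therefore negligible. The estimator depends on neither $\zeta$ nor $\eta$, so we may let $\zeta\to0$ and then $\eta\to0$. $\square$

### A.3 Proof of Proposition 2.1

Let $Y$ be uniform on $\{-1,1\}$. Let $\xi$ be independent of $Y$, with $\Pr(\xi>a)=a^{-3}$ for $a\ge1$, and put $X=Y\xi$. Take $\hat\theta$ and $\hat\delta$ to be the sample means of $Y$ and $X$.

Then $\theta_0=0$, $\mathbb E[XY]=3/2$ and $\mathbb E[X^2]=3$. Thus $\omega^*=1/2$, and (2) equals $1-3/\{4(1+\lambda)\}<1$. The bound for $\hat\theta_n$ is Hoeffding's inequality.

The statistic $nT_{n,N}$ is a sum of independent symmetric terms, the first of which is $Y_1\{1-(1-\rho)\xi_1/2\}$. By symmetry of the remaining sum,
$$
\Pr(|T_{n,N}|>1)\ge\frac12\Pr\Big(\xi_1>\frac{2(n+1)}{1-\rho}\Big)=\frac{(1-\rho)^3}{16(n+1)^3}.\qquad\square
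$$

### A.4 Proof of Corollary 2.3

Fix $\eta\in(0,\sigma)$. Let $q_n$ be the maximum of $\Pr(|\hat\sigma(I)-\sigma|>\eta)$ over the blocks of depth $j$. As in Lemma A.2, $q_n\to0$. If $|\tilde\sigma-\sigma|>\eta$, then at least half of these $2^j>n/(2b)$ independent estimates err by more than $\eta$. Hence, for large $n$,
$$
\Pr(|\tilde\sigma-\sigma|>\eta)\le(2\sqrt{q_n})^{n/(2b)}.\tag{15}
$$

By passing to subsequences, it suffices to consider a convergent sequence $\alpha_n\in[e^{-n/b},1/2]$. If its limit is positive, the claim follows from Theorem 2.2(i) and Slutsky's lemma.

Suppose that $\alpha_n\to0$. Then $z_n=z_{1-\alpha_n/2}$ satisfies $z_n^2\sim2\log(1/\alpha_n)\le2n/b$. Theorem 2.2(iii) gives
$$
\Pr\{|\tilde\theta-\theta_0|>(\sigma\pm\eta)z_n/\sqrt n\}=\alpha_n^{(1\pm\eta/\sigma)^2+o(1)}.
$$
The non-coverage probability lies between these two quantities, up to the error (15). That error is eventually smaller than every fixed power of $\alpha_n$. Letting $\eta\to0$ completes the proof. $\square$

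### A.5 Proof of Theorem 3.1

Write $w_n=n\epsilon_n^2$. The log likelihood ratio of the data under $Q_n^\pm$ relative to $P$ is
$$
\Gamma^\pm=\sum_{i=1}^{n+N}\log\{1\pm\rho\epsilon_ng(X_i)\}+\sum_{i=1}^n\log\{1\pm\epsilon_nh(X_i,Y_i)\}.
$$
Put
$$
H=\rho_0\mathbb E[g^2]+\mathbb E[h^2],\qquad \mu=\rho_0\mathbb E[\phi g]+\mathbb E[\phi h].
$$
By Assumption 3.1, $\theta(Q_n^\pm)=\theta_0\pm\{\mu+o(1)\}\epsilon_n$.

*Proof of (i).* A Taylor expansion shows that, under $P$, $\Gamma^\pm$ has mean $-\{H/2+o(1)\}w_n$ and variance $O(w_n)$. Hence $\Gamma^\pm/w_n\xrightarrow{p}-H/2$.

Suppose that $\mu>1$. For large $n$, the event $E^+=\{\check\theta\le\theta_0\}$ forces an error above $\epsilon_n$ under $Q_n^+$. Its complement $E^-$ does the same under $Q_n^-$. For one of the two signs, $\Pr_P(E^\pm)\ge1/2$. For that sign and any $\eta>0$,
$$
p_n(\check\theta;g,h)\ge\mathbb E_P\big[e^{\Gamma^\pm};E^\pm\big]\ge\{1/2-o(1)\}\,e^{-(H/2+\eta)w_n}.
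$$
So the lower limit in (i) is at least $-H/2$.

The pair $(g,h)=(1+\eta)\sigma_*^{-2}(\psi^*,\phi-\psi^*)$ has $\mu=1+\eta$ and $H=(1+\eta)^2/\sigma_*^2$. It can be approximated in $L^2$ by admissible bounded pairs: truncate both functions, center the first, and center the second conditionally on $X$. Both $\mu$ and $H$ are continuous in $L^2$. Letting $\eta\to0$ proves (i).

*Proof of (ii).* Here (4) equals $\sigma_*^2$. Since $\mathbb E[g]=0$ and $\mathbb E[h\mid X]=0$,
$$
\mathbb E_P\,e^{2\Gamma^\pm}\le(1+\rho^2\epsilon_n^2\|g\|_\infty^2)^{n+N}(1+\epsilon_n^2\|h\|_\infty^2)^n\le e^{C_1w_n},
$$
where $C_1=\|g\|_\infty^2+\|h\|_\infty^2$. By the Cauchy–Schwarz inequality, every event $E$ satisfies
$$
\Pr\nolimits_{Q_n^\pm}(E)\le\{e^{C_1w_n}\Pr\nolimits_P(E)\}^{1/2}.
$$
Fix $\eta\in(0,1/2)$. In the proof of Theorem 2.2(iii), choose $K$ with $Kc_0\ge C_1+18/\sigma_*^2$. Then (13) also holds under $Q_n^\pm$.

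Under $Q_n^\pm$, the bounded sum $D$ has variance $n\{\bar\sigma^2+o(1)\}$ and mean
$$
\pm n\epsilon_n\big\{\rho_0\mathbb E[(\bar u+\bar v)g]+\mathbb E[\bar uh]+o(1)\big\}.
$$
We have $u+v=\phi$ and $\mathbb E[uh]=\mathbb E[\phi h]$. Hence this mean differs from $n\{\theta(Q_n^\pm)-\theta_0\}$ by at most
$$
\{\zeta(2\|g\|_2+\|h\|_2)+o(1)\}\,n\epsilon_n,
$$
which is eventually below $\eta n\epsilon_n$ if $\zeta$ is small.

Therefore (14) holds under $Q_n^\pm$, with $\theta(Q_n^\pm)$ in place of $\theta_0$, with $D$ centered at its mean, and with $2\eta$ in place of $\eta$. Kolmogorov's bounds finish the proof as before.

*Proof of (iii).* The statement about (1) follows from Section 2.1. For (6), condition on the first $n_0$ observations. The difference of averages in (6), applied to $\hat\psi-\psi^*$, has conditional mean zero and conditional variance at most $\|\hat\psi-\psi^*\|_2^2/(n-n_0)$. It is therefore $o_p(n^{-1/2})$.

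Restoring the first $n_0$ observations changes each average of $\psi^*$ by $O_p(\sqrt{n_0}/n)=o_p(n^{-1/2})$. These bounds hold for arbitrary $N$, so Assumption 2.1 follows. $\square$

### A.6 Proof of Proposition 3.2

Under $P$, let $Y$ be independent of $X$, with $\Pr(Y>y)=y^{-3}$ for $y\ge1$. For $a>3$, put $q=2/(a-1)$ and
$$
Q_a=(1-q)P+q\,P(\cdot\mid Y>a).
$$
The law $Q_a$ has the same $X$-marginal as $P$. Under $Q_a$, the outcome has finite variance and mean $\theta_0+3$. By convexity, the Kullback–Leibler divergence satisfies $\mathrm{KL}(Q_a\|P)\le3q\log a$.

Let $E_n=\{|\check\theta-\theta_0|>1\}$. Consistency gives $\Pr_{Q_a}(E_n)\to1$. Under $Q_a$, the log likelihood ratio of the data divided by $n$ converges in probability to $\mathrm{KL}(Q_a\|P)$. Changing measure yields
$$
\liminf_n n^{-1}\log\Pr\nolimits_P(E_n)\ge-3q\log a .
$$
Letting $a\to\infty$, we find that $\Pr_P(E_n)=e^{-nc_n}$ with $c_n\to0$.

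Take $\epsilon_n=\max\{c_n^{1/4},n^{-1/4}\}$. For large $n$ we have $\epsilon_n\le1$, and so
$$
0\ge\frac1{n\epsilon_n^2}\log\Pr\nolimits_P(|\check\theta-\theta_0|>\epsilon_n)\ge-\frac{c_n}{\epsilon_n^2}\ge-\sqrt{c_n}\to0.\qquad\square
$$

### A.7 Proof of Proposition 4.2

Fix $\eta\in(0,1]$ and take $K=2$. Let $L$ be as in Lemma A.2, with $\bar v=0$. For large $k$, conditions (a) and (b) hold in the tree for sample size $2^k$.

The subtree below a block with $m_j\ge2k^2$ is itself the tree for sample size $m_j$ with $b=k$. We may therefore apply (7) to it with $t=j+\log k\le2k$, which gives
$$
\Pr\big\{\Delta(I)>\eta\sqrt{m_j(j+\log k)}\big\}\le e^{-2j}k^{-2}.
$$
There are $2^j$ blocks of depth $j$, so these probabilities are summable over all blocks and all $k$. By the Borel–Cantelli lemma, almost surely none of these events occurs once $k$ is large.

The sum defining $\tilde\theta_n^{\,\mathrm{seq}}$ contains at most one block of each depth. Its blocks with $m_j<2k^2$, together with the uncovered indices, comprise $O(k^2)$ records. All tolerances within these blocks are $O(k)$. Their contributions to $\sum_IZ(I)$ and to $L(\{1,\ldots,n\})$ are therefore $O(k^3)$, deterministically.

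It follows that, almost surely for large $n$,
$$
\big|n\tilde\theta_n^{\,\mathrm{seq}}-L(\{1,\ldots,n\})\big|\le\eta\sum_{j\ge0}\sqrt{2^{k-j}(j+\log k)}+O(k^3)\le C_2\,\eta\sqrt{n\log\log n},
$$
where $C_2$ is an absolute constant. By the law of the iterated logarithm for bounded i.i.d. summands,
$$
\limsup_n\frac{|L(\{1,\ldots,n\})-n\theta_0|}{\sqrt{2n\log\log n}}=\bar\sigma\qquad\text{almost surely}.
$$
Let $\eta$ and $\zeta$ tend to zero along a sequence. $\square$

### A.8 Proof of Corollary 5.1

Each metric is a ratio of expectations of bounded kernels in at most two observations, with a positive denominator. Its empirical estimator is therefore an ALE with the stated influence function, by the Hoeffding decomposition and the delta method. Along $Q_{s_1,s_2}$, each metric is a ratio of polynomials in $(s_1,s_2)$. Differentiating at the origin gives Assumption 3.1.

By the law of large numbers and the Glivenko–Cantelli theorem, $\hat\phi\to\phi$ uniformly on $\mathbb R^d\times[0,1]$, in probability. The function $\phi$ is affine in $y$ with bounded slope, and $\|\hat p-p\|_2\xrightarrow{p}0$. Hence $\|\hat\psi-\psi^*\|_2\xrightarrow{p}0$. Theorems 2.2 and 3.1 now apply. $\square$
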